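# Tumula information and the reliability of the quantum one-time pad

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy bipartite state can serve as the key of a one-time pad, whose capacity is the mutual information. We ask how reliable such a pad can be if it must stay perfectly secret when the sender's memoryless source is slightly miscalibrated. For every finite-dimensional state, subexponentially many messages, and a receiver who outputs two candidates, the optimal error exponent is the tumula information. Any non-empty open set of possible sources forces this value, whereas an exactly known source gives the umlaut information. Two candidates cannot in general be replaced by one.

The tumula information is also attained by a sender who only reorders her systems, if the receiver has to rule out one of a subexponentially growing number of messages. With $2k-1$ messages, reordering achieves at least the doubly minimized Petz Rényi lautum information of order $1-1/k$.

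It follows that the tumula information of a quantum channel is its zero-rate list exponent with i.i.d. entanglement and encoders that preserve all i.i.d. states. With unrestricted entanglement assistance, lists of size two attain the regularized umlaut information.

## I. Introduction

### A. Motivation and background

The umlaut information [2, 3] and the tumula information [1] of a bipartite state are

$$
U(A:B)_\rho=\min_{\tau_B}D(\rho_A\otimes\tau_B\|\rho_{AB}),\qquad
T(A:B)_\rho=\min_{\sigma_A,\tau_B}D(\sigma_A\otimes\tau_B\|\rho_{AB}).
$$

Both are Sanov exponents of tests against product states. The umlaut information also has a meaning in coding. Its regularized channel version is the zero-rate error exponent under activated non-signalling assistance [3]. For classical channels, it is also the zero-rate exponent of list decoding in the limit of large lists [2].

Schmitt, Girardi and Burri [1] looked for a similar meaning of the tumula information and found an obstacle. For the noiseless classical channel it equals $\log|\mathcal X|$, although this channel can be used without error. They left open whether the tumula information of a quantum channel has some other meaning in coding.

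The value $\log|\mathcal X|$ suggests where to look. It is the exponent of the probability that $n$ uniformly random symbols are all equal, in which case reordering them conveys nothing. Secrecy gives a sender a reason to confine herself to operations like reordering.

In the quantum one-time pad of Schumacher and Westmoreland [4], Alice and Bob share $\rho_{AB}^{\otimes n}$. Alice encodes a message by acting on her half and sends the result to Bob. The transmitted system alone must be independent of the message, and the capacity is $I(A:B)_\rho$.

This secrecy condition refers to one exactly specified marginal $\rho_A$. It can be fragile: the classical Vernam cipher starts to leak as soon as its key bits are biased. We therefore ask:

*How reliable can a one-time pad be if it must remain perfectly secret when Alice's source is slightly miscalibrated?*

### B. Overview of results

At zero rate and with lists of size two, the answer is $T(A:B)_\rho$. Table I collects this result and its variants. The minimization over $\sigma_A$, which distinguishes $T$ from $U$, accounts exactly for the uncertainty about Alice's source.

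| Reference | Secrecy requirement | Encoders | List size | Exponent |
|---|---|---|---|---|
| Theorem 2(a) | perfect, on an open set of sources | arbitrary | fixed, $\ge2$ | $T(A:B)_\rho$ |
| Theorem 2(b) | perfect, for $\rho_A$ only | arbitrary | fixed, $\ge2$ | $U(A:B)_\rho$ |
| Theorem 3 | subexponentially vanishing leakage on a closed set $\Sigma$ | arbitrary | fixed, $\ge2$ | $\min_{\sigma\in\Sigma,\tau}D(\sigma\otimes\tau\Vert\rho)$ |
| Theorem 5 | perfect, for all sources | permutations | $M_n-1$, with $M_n\to\infty$ | $T(A:B)_\rho$ |

*Table I. Optimal error exponents for the key $\rho_{AB}^{\otimes n}$ and $M_n=e^{o(n)}$ messages, where $M_n$ exceeds the list size. All sources are memoryless and all sets are non-empty.*

Proposition 4 gives a state for which lists of size two allow zero error, while unique decoding has a finite exponent. Theorem 7 transfers the results to channels and supplies a coding interpretation of the channel tumula information, as asked for in [1].

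*Related work.* Permutations have been used to encode information in [5, 6], and to hide messages in unknown classical memoryless sources in [7]. Our list decoder extends to subspaces a construction for pure states by Dalai, Girardi and Lami [8]. Their paper also shows that unassisted quantum list codes need not attain the sphere-packing bound, even with large lists. Our use of dummy systems is in the spirit of position-based coding [9].

Error exponents for excluding one of several i.i.d. states were bounded in [10, 11]. Theorem 5 rests on a new random coding bound for exclusion, Proposition 6. That bound involves $\operatorname{Tr}[(\mathbb E\varrho^{1/k})^k]$ for every integer $k\ge2$. For ordinary decoding, this quantity appears with $k\in[1,2]$ [12].

*Outline.* Section II fixes notation. Section III states the results for pads and Section IV those for channels. The proofs are in the appendices.

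## II. Preliminaries

All Hilbert spaces are finite-dimensional, logarithms are natural, and $-\log0=\infty$. We write $\mathcal S(A)$ for the states on $A$ and $d_A$ for its dimension. The Schatten norms are $\|\cdot\|_p$, and $\|\cdot\|$ is the operator norm. Expressions such as $\{X\ge Y\}$ denote spectral projections of $X-Y$.

### A. Divergences

Let $Q_\alpha(\xi\|\rho)=\operatorname{Tr}[\xi^\alpha\rho^{1-\alpha}]$. The Petz divergence is $D_\alpha=\frac1{\alpha-1}\log Q_\alpha$, with value $\infty$ if $\alpha>1$ and $\operatorname{supp}\xi\not\subseteq\operatorname{supp}\rho$. It is non-decreasing in $\alpha$, tends to $D$ as $\alpha\to1$, and obeys data processing for $\alpha\le2$.

The singly and doubly minimized Petz Rényi lautum informations are

$$
L_\alpha^{\uparrow\downarrow}=\min_{\tau}D_\alpha(\rho_A\otimes\tau\|\rho_{AB}),\qquad
L_\alpha^{\downarrow\downarrow}=\min_{\sigma,\tau}D_\alpha(\sigma\otimes\tau\|\rho_{AB}).
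$$

By [1, Appendix A], the following limits hold in $[0,\infty]$:

$$
\lim_{\alpha\to1}L_\alpha^{\uparrow\downarrow}=U(A:B)_\rho,\qquad
\lim_{\alpha\to1}L_\alpha^{\downarrow\downarrow}=T(A:B)_\rho. \tag{1}
$$

### B. Permutation invariance

Let $\dim\mathcal H=d$ and $\mathcal H'\cong\mathcal H$. The projection onto $\mathrm{Sym}^n(\mathcal H\otimes\mathcal H')$ equals $g_{n,d}\int|\phi\rangle\langle\phi|^{\otimes n}\,d\phi$, where $d\phi$ is the uniform measure on unit vectors and $g_{n,d}\le(n+1)^{d^2-1}$.

The universal state $\omega_{\mathcal H^n}=\int(\operatorname{Tr}_{\mathcal H'}|\phi\rangle\langle\phi|)^{\otimes n}d\phi$ is positive definite. It commutes with every $\sigma^{\otimes n}$ and satisfies $\sigma^{\otimes n}\le g_{n,d}\,\omega_{\mathcal H^n}$; see [13, Remark 1]. Consequently, for $\alpha\in(0,1)$,

$$
\omega_{\mathcal H^n}^{\alpha-1}\,\sigma^{\otimes n}\le g_{n,d}^{1-\alpha}\,(\sigma^{\otimes n})^\alpha. \tag{2}
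$$

## III. Operational interpretation in the one-time pad

### A. Pads and list decoding

**Definition 1 (Pad).** An $(n,M)$ *pad* is a family of channels $\mathcal E_1,\dots,\mathcal E_M$ from $A^n$ to an arbitrary system $C$. Its *leakage* on $\Sigma\subseteq\mathcal S(A)$ is

$$
\sup_{\sigma\in\Sigma}\max_{m,m'}\tfrac12\|\mathcal E_m(\sigma^{\otimes n})-\mathcal E_{m'}(\sigma^{\otimes n})\|_1 .
$$

A *decoder with list size $\ell$* is a POVM $(\Gamma_S)$ on $CB^n$, indexed by the sets $S\subseteq\{1,\dots,M\}$ with $|S|\le\ell$. With $F_m=\sum_{S\not\ni m}\Gamma_S$, the *error* for the key $\rho_{AB}$ is

$$
\frac1M\sum_m\operatorname{Tr}\big[F_m(\mathcal E_m\otimes\mathrm{id})(\rho_{AB}^{\otimes n})\big].
$$

We write $\varepsilon_\ell(n,M;\Sigma,\lambda)$ for the infimum of the error over such decoders and over pads with leakage at most $\lambda$ on $\Sigma$.

Thus reliability is evaluated on the nominal key, and secrecy on all of $\Sigma$. As in [4], the eavesdropper has access to $C$ only.

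### B. Lists of size two

**Theorem 2 (Perfect secrecy).** *Let $\rho_{AB}\in\mathcal S(AB)$ and $\ell\ge2$. Let $M_n>\ell$ be integers with $\log M_n=o(n)$.*

*(a) If $\Sigma$ has non-empty interior in $\mathcal S(A)$, then*

$$
\lim_{n\to\infty}-\frac1n\log\varepsilon_\ell(n,M_n;\Sigma,0)=T(A:B)_\rho .
$$

*(b) If $\Sigma=\{\rho_A\}$, the same limit equals $U(A:B)_\rho$.*

*Proof.* See Appendix A.2. ∎

Three messages already suffice. In (a), the exponent is unchanged when Alice and Bob exchange roles, because $T$ is symmetric. The abrupt change between (a) and (b) is due to perfect secrecy. If a vanishing leakage is allowed, the exponent follows the size of $\Sigma$.

**Theorem 3 (Vanishing leakage).** *Let $\rho_{AB}$, $\ell$ and $M_n$ be as in Theorem 2. Let $\Sigma\subseteq\mathcal S(A)$ be closed and non-empty, and let $\lambda_n>0$ satisfy $\lambda_n\to0$ and $\log\lambda_n=o(n)$. Then*

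$$
\lim_{n\to\infty}-\frac1n\log\varepsilon_\ell(n,M_n;\Sigma,\lambda_n)=\min_{\sigma\in\Sigma,\ \tau\in\mathcal S(B)}D(\sigma\otimes\tau\|\rho_{AB}).
$$

*Proof.* See Appendix A.3. ∎

The tumula information is infinite exactly when the support of $\rho_{AB}$ contains no non-zero product vector. The next result interprets this case and shows that the assumption $\ell\ge2$ is needed.

**Proposition 4 (Zero error and list size one).**

*(a) Let $P_\rho$ be the support projection of $\rho_{AB}$ and $h=\max_{\sigma,\tau}\operatorname{Tr}[P_\rho(\sigma\otimes\tau)]$. If $T(A:B)_\rho=\infty$, then $h<1$, and for $0<R<-\frac12\log h$ and all large $n$,*

$$
\varepsilon_2(n,\lceil e^{nR}\rceil;\mathcal S(A),0)=0 .
$$

*If $T(A:B)_\rho<\infty$, then $\varepsilon_\ell(n,M;\mathcal S(A),0)>0$ for all $n$ and all $M>\ell$.*

*(b) Let $\rho_{AB}$ be maximally mixed on the antisymmetric subspace of two qutrits. Then $T(A:B)_\rho=\infty$, but $\varepsilon_1(n,M;\{\rho_A\},0)\ge\frac14\,25^{-n}$ for all $n$ and all $M\ge2$.*

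*Proof.* See Appendix A.4. ∎

### C. Encoding by reordering

The encoders behind Theorem 2(a) are unitary linear combinations of permutations. Plain permutations suffice if Bob only has to name one message that was not sent.

Let $\varepsilon^{\mathrm{perm}}(n,M)$ be the smallest error with list size $M-1$ when each $\mathcal E_m$ permutes the $n$ systems $A$. Such pads have zero leakage on $\mathcal S(A)$.

**Theorem 5 (Reordering).** *Let $\rho_{AB}\in\mathcal S(AB)$. For every integer $k\ge2$,*

$$
\liminf_{n\to\infty}-\frac1n\log\varepsilon^{\mathrm{perm}}(n,2k-1)\ge L^{\downarrow\downarrow}_{1-1/k}.
$$

*If $M_n\to\infty$ and $\log M_n=o(n)$, then*

$$
\lim_{n\to\infty}-\frac1n\log\varepsilon^{\mathrm{perm}}(n,M_n)=T(A:B)_\rho .
$$

*Proof.* See Appendix B.2. ∎

The main ingredient is a one-shot bound on the exclusion error

$$
\operatorname{err}(\varrho_1,\dots,\varrho_M)=\min_{\text{POVM }(F_m)}\sum_m\operatorname{Tr}[F_m\varrho_m].
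$$

**Proposition 6 (Random coding bound for exclusion).** *For every integer $k\ge2$ there is a constant $c_k$, independent of the dimension, with the following property. If $\varrho_1,\dots,\varrho_{2k-1}$ are i.i.d. random states whose non-zero eigenvalues lie in a fixed finite set $\mathcal T\subset(0,1]$, then*

$$
\mathbb E\operatorname{err}(\varrho_1,\dots,\varrho_{2k-1})\le c_k\,|\mathcal T|\,\operatorname{Tr}\big[(\mathbb E\varrho_1^{1/k})^k\big].
$$

*Proof.* See Appendix B.1. ∎

## IV. Tumula information of channels

Let $\mathcal N$ be a channel from $A$ to $B$, and let $A'\cong A$. The quantities $T(\mathcal N)$ and $U(\mathcal N)$ are the suprema of $T(A':B)$ and $U(A':B)$ over the states $(\mathrm{id}\otimes\mathcal N)(\Psi_{A'A})$ with $\Psi$ pure [1, 3]. By superadditivity, the regularized umlaut information is $U^\infty(\mathcal N)=\sup_j\frac1jU(\mathcal N^{\otimes j})$.

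In an entanglement-assisted code, Alice maps her half of a shared state to $A^n$ by a channel that depends on the message. She sends the result through $\mathcal N^{\otimes n}$, and Bob measures the output together with his half. Let $\varepsilon^{\mathrm{EA}}_\ell(n,M)$ be the infimum of the average error with list size $\ell$.

Call a channel $\mathcal F$ on $A^n$ *transparent* if $\mathcal F(\sigma^{\otimes n})=\sigma^{\otimes n}$ for all $\sigma\in\mathcal S(A)$. Let $\varepsilon^{\mathrm{tr}}_\ell(n,M;\Psi)$ be the same infimum when the shared state is $\Psi_{A'A}^{\otimes n}$ and the encoders are transparent.

**Theorem 7 (Channel exponents).** *Let $\mathcal N$ be a quantum channel and $\ell\ge2$. Let $M_n\to\infty$ with $\log M_n=o(n)$. Then*

$$
\sup_{\Psi\text{ pure}}\ \lim_{n\to\infty}-\frac1n\log\varepsilon^{\mathrm{tr}}_\ell(n,M_n;\Psi)=T(\mathcal N), \tag{3}
$$

$$
\lim_{n\to\infty}-\frac1n\log\varepsilon^{\mathrm{EA}}_\ell(n,M_n)=U^\infty(\mathcal N). \tag{4}
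$$

*Equation (3) also holds for permutation encoders with list size $M_n-1$.*

*Proof.* See Appendix C. ∎

Equation (3) is consistent with the obstacle found in [1], because transparent codes do not include all unassisted codes. Equation (4) shows that entanglement and a second candidate reach the exponent that [3] obtains with activated non-signalling assistance.

We have not determined the exact exponents at positive rates, for list size one, or for a fixed number of permutations.

## Appendix A: Proofs for lists of size two

### 1. Auxiliary results

Fix an integer $r\ge0$ and put $N=(r+1)n$. We regard $A^NB^n$ as $n$ blocks $A^{r+1}B$, and call an operator *block symmetric* if it is invariant under permutations of the blocks. We use the following notation.

- $\mathfrak A$ is the algebra spanned by the permutations of the $N$ systems $A$.
- $\mathcal G$ is the average of conjugations by these permutations. It is also the Haar average of conjugations by the unitaries of $\mathfrak A$, since both are the orthogonal projection onto the commutant.
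- $\zeta$ ranges over the states $\sigma^{\otimes N}\otimes\tau^{\otimes n}$.
- $g=g_{N,d_A}\,g_{n,d_B}$ and $d_*=d_A^Nd_B^n$.

For fixed $r$, both $g$ and $\log d_*$ are polynomially bounded in $n$.

**Lemma 8 (Reduction to product states).** *Let $X\ge0$ and a projection $P$ be block symmetric. Let $\Pi$ be a permutation invariant projection on $A^N$, and let $\alpha\in(0,1)$. Then*

$$
\|\mathcal G(X)\|_{1/(1-\alpha)}\le g\max_\zeta\operatorname{Tr}[\zeta^\alpha X], \tag{5}
$$

$$
\|\mathcal G(\Pi P\Pi)\|\le g^2\max_\zeta\operatorname{Tr}[\Pi\zeta]\operatorname{Tr}[P\zeta]. \tag{6}
$$

*Proof.* We use the postselection argument of [14] on both sides. A block permutation is a permutation of $B^n$ combined with a permutation of $A^N$. Hence $\mathcal G(X)$ and $\mathcal G(\Pi P\Pi)=\Pi\mathcal G(P)\Pi$ are invariant under independent permutations of $A^N$ and $B^n$.

The canonical purification $|\xi\rangle$ of any state $\xi$ with this invariance lies in $\mathrm{Sym}^N(AA')\otimes\mathrm{Sym}^n(BB')$. The projection onto this space is $g\int|\phi\rangle\langle\phi|\,d\mu$, where $\mu$ is a probability measure and each $|\phi\rangle$ purifies some $\zeta$.

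For (5), assume $X\neq0$ and take $\xi\propto\mathcal G(X)^{1/(1-\alpha)}$. The left side equals $\operatorname{Tr}[\xi^\alpha\mathcal G(X)]=\operatorname{Tr}[\xi^\alpha X]$. Tracing out the purifying systems gives $\xi\le g\omega$, where $\omega=\omega_{A^N}\otimes\omega_{B^n}=\int\zeta\,d\mu$. By operator monotonicity and (2),

$$
\xi^\alpha\le g^\alpha\omega^\alpha=g^\alpha\int\omega^{\alpha-1}\zeta\,d\mu\le g\int\zeta^\alpha\,d\mu .
$$

This proves (5).

For (6), assume the left side is non-zero, and let $\xi$ be maximally mixed on the top eigenspace of $\Pi\mathcal G(P)\Pi$. Then $\Pi|\xi\rangle=|\xi\rangle$, and the left side equals $\|P|\xi\rangle\|^2$. The claim follows from

$$
\|P|\xi\rangle\|=\Big\|g\int P|\phi\rangle\langle\phi|\Pi|\xi\rangle\,d\mu\Big\|\le g\max_\zeta\sqrt{\operatorname{Tr}[P\zeta]\operatorname{Tr}[\Pi\zeta]}.\qquad∎
$$

The next lemma is a form of Hayashi's universal test [15].

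**Lemma 9 (Test).** *Let $\chi$ be a state on a $d$-dimensional space $\mathcal H$, let $\gamma>0$, and put $P=\{\chi^{\otimes n}>\gamma\,\omega_{\mathcal H^n}\}$. Then $P$ is permutation invariant, and for all states $\xi$ and all $\alpha\in(0,1)$,*

$$
\operatorname{Tr}[(1-P)\chi^{\otimes n}]\le\gamma,\qquad
\operatorname{Tr}[P\xi^{\otimes n}]\le(g_{n,d}/\gamma)^{1-\alpha}Q_\alpha(\xi\|\chi)^n .
$$

*Proof.* The operators $\chi^{\otimes n}$ and $\omega=\omega_{\mathcal H^n}$ are permutation invariant and commute. Therefore $(1-P)\chi^{\otimes n}\le\gamma\omega$, which gives the first bound. Also $P\le\gamma^{\alpha-1}(\chi^{\otimes n})^{1-\alpha}\omega^{\alpha-1}$. Take the trace against $\xi^{\otimes n}$ and apply (2). ∎

We now show that a subspace with a small twirl is nearly orthogonal, in operator norm, to a randomly rotated copy of itself.

**Lemma 10 (Small overlaps).** *Let $X$ act on $A^NB^n$ with $\|X\|\le1$, and let $u$ be a Haar random unitary in $\mathfrak A$. Then*

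$$
\mathbb E\|X^\dagger uX\|\le2\sqrt{\|\mathcal G(XX^\dagger)\|\log(2d_*)} .
$$

*Proof.* We compare $u$ with a Gaussian matrix, following Marcus and Pisier [16]. Write $\mathfrak A\cong\bigoplus_j\mathbb C^{d_j\times d_j}$ with matrix units $e^j_{ab}$. Then

$$
\mathcal G(Y)=\sum_jd_j^{-1}\sum_{a,b}e^j_{ab}Ye^j_{ba}.
$$

Let $Z_j$ be independent $d_j\times d_j$ matrices with independent centered complex Gaussian entries of variance $1/d_j$. In the polar decomposition $Z_j=u_j|Z_j|$, the unitary $u_j$ is Haar distributed and independent of $|Z_j|$. By unitary invariance, $\mathbb E|Z_j|=a_j1$ for a scalar $a_j$.

A uniformly chosen singular value of $Z_j$ has mean $a_j$, second moment $1$ and fourth moment $2$. Hölder's inequality gives $1\le a_j^{2/3}2^{1/3}$, so $a_j^{-2}\le2$.

Put $Z=\bigoplus_ja_j^{-1}Z_j$ and $u=\bigoplus_ju_j$. Then $\mathbb E[Z\mid u]=u$, and Jensen's inequality yields $\mathbb E\|X^\dagger uX\|\le\mathbb E\|W\|$ with $W=X^\dagger ZX$.

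For $Y\ge0$, the formula for $\mathcal G$ shows that $\mathbb EZYZ^\dagger$ and $\mathbb EZ^\dagger YZ$ are both at most $2\mathcal G(Y)$. Therefore

$$
v:=\max\{\|\mathbb EWW^\dagger\|,\|\mathbb EW^\dagger W\|\}\le2\|\mathcal G(XX^\dagger)\| .
$$

The matrix $W$ is a sum of fixed $d_*\times d_*$ matrices with independent standard real Gaussian coefficients. Every such sum satisfies $\mathbb E\|W\|\le\sqrt{2v\log(2d_*)}$ [17, Theorem 4.1.1]. ∎

With two candidates, nearly orthogonal subspaces can be decoded without any error. For projections of rank one, this is the construction in [8, Theorem 2].

**Lemma 11 (Decoder).** *Let $P_1,\dots,P_M$ be projections with $\sum_{m'\ne m}\|P_mP_{m'}\|\le1$ for every $m$. Then there is a decoder with list size two such that $F_m\le1-P_m$ for every $m$.*

*Proof.* Let $W_m$ be the inclusion of the range of $P_m$ into the ambient space. Put $W=[W_1\ \cdots\ W_M]$ and $G=W^\dagger W$. The diagonal blocks of $G$ are identities, and the off-diagonal block $G_{mm'}$ has norm $c_{mm'}=\|P_mP_{m'}\|$.

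For a pair $S=\{m,m'\}$, let $G_S$ equal

$$
\begin{pmatrix}c_{mm'}1&G_{mm'}\\G_{m'm}&c_{mm'}1\end{pmatrix}
$$

on the blocks indexed by $S$, and zero elsewhere. Let $G_{\{m\}}$ be $1-\sum_{m'\ne m}c_{mm'}$ times the identity on block $m$. All $G_S$ are positive semidefinite, and they sum to $G$. In particular, each vanishes on $\ker W$.

With the pseudoinverse $W^+$, define $\Gamma_S=(W^+)^\dagger G_SW^+$. Then $W^\dagger\Gamma_SW=G_S$, and the $\Gamma_S$ sum to the projection onto the range of $W$. Let $\Gamma_\emptyset$ be the complementary projection.

For $m\notin S$ we have $W_m^\dagger\Gamma_SW_m=0$, and hence $\Gamma_SP_m=0$. Thus $F_mP_m=0$. Since $0\le F_m\le1$, the claim follows. ∎

**Lemma 12 (Code).** *Let $P$ and $\Pi$ be projections on $A^NB^n$ and $A^N$, respectively, such that*

$$
\|\mathcal G(\Pi P\Pi)\|\le\delta:=\frac1{64M^2\log(2d_*)} .
$$

*Then there are unitaries $u_1,\dots,u_M\in\mathfrak A$ and a decoder with list size two such that the isometries*

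$$
V_m=u_m\Pi\otimes|0\rangle+(1-\Pi)\otimes|m\rangle
$$

*satisfy $\operatorname{Tr}[F_mV_m\varrho V_m^\dagger]\le\operatorname{Tr}[(1-P)\varrho]$ for all $m$ and all states $\varrho$ on $A^NB^n$.*

Here $|0\rangle,\dots,|M\rangle$ are orthonormal flags. For $\Pi=1$ the flag is constant and can be dropped.

*Proof.* Draw $2M$ independent Haar unitaries and put $P_m=V_mPV_m^\dagger$. For $m\ne m'$,

$$
\|P_mP_{m'}\|=\|P\Pi\,u_m^\dagger u_{m'}\,\Pi P\| .
$$

By Lemma 10 with $X=\Pi P$, this has expectation at most $1/(4M)$. For some realization, the $2M$ sums $\sum_{m'\ne m}\|P_mP_{m'}\|$ therefore have average at most $1/2$. At least $M$ of them are then at most $1$. Keep $M$ such indices, relabel them, and apply Lemma 11. ∎

**Lemma 13 (Converse).** *Let $\sigma\in\Sigma$, $\tau\in\mathcal S(B)$ and $\beta\in(1,2]$. If $\ell/M+\lambda<1$, then*

$$
\varepsilon_\ell(n,M;\Sigma,\lambda)\ge(1-\ell/M-\lambda)^{\beta/(\beta-1)}\,e^{-nD_\beta(\sigma\otimes\tau\|\rho_{AB})}.
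$$

*Proof.* We may assume the divergence is finite. Given a pad and a decoder with error $\varepsilon$, define the test

$$
\Lambda=\frac1M\sum_m(\mathcal E_m^\dagger\otimes\mathrm{id})(F_m).
$$

Then $\operatorname{Tr}[\Lambda\rho^{\otimes n}]=\varepsilon$. Since $\sum_mF_m\ge(M-\ell)1$, the leakage condition gives

$$
a:=\operatorname{Tr}[\Lambda(\sigma\otimes\tau)^{\otimes n}]\ge\frac1M\sum_m\operatorname{Tr}\big[F_m\big(\mathcal E_1(\sigma^{\otimes n})\otimes\tau^{\otimes n}\big)\big]-\lambda\ge1-\frac\ell M-\lambda .
$$

Data processing under $\{\Lambda,1-\Lambda\}$ yields $a^\beta\varepsilon^{1-\beta}\le e^{n(\beta-1)D_\beta(\sigma\otimes\tau\|\rho)}$. Solving for $\varepsilon$ proves the claim. ∎

### 2. Proof of Theorem 2

*Proof of achievability.* Fix $\alpha\in(0,1)$ and $r\ge0$. Alice appends $rn$ dummy systems in the state $\rho_A$, so that the joint state is $\chi^{\otimes n}$ with $\chi=\rho_{AB}\otimes\rho_A^{\otimes r}$. Define

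$$
L_{\alpha,r}=\min_{\sigma,\tau}\big\{D_\alpha(\sigma\otimes\tau\|\rho_{AB})+rD_\alpha(\sigma\|\rho_A)\big\},
$$

where the second term is absent for $r=0$. Note that $L_{\alpha,r}\le L_\alpha^{\uparrow\downarrow}<\infty$.

Take $P$ from Lemma 9, with $d=d_A^{r+1}d_B$. Each $\zeta$ is the $n$th tensor power of a state $\sigma\otimes\tau\otimes\sigma^{\otimes r}$. Hence (6) with $\Pi=1$ gives

$$
\|\mathcal G(P)\|\le g^2(g_{n,d}/\gamma)^{1-\alpha}e^{-n(1-\alpha)L_{\alpha,r}} .
$$

Choose $\gamma$ so that the right side equals $\delta$. Lemma 12 provides unitary encoders $u_m\in\mathfrak A$ and a decoder with list size two whose error is at most

$$
\gamma=g_{n,d}\big(64\,g^2M^2\log(2d_*)\big)^{1/(1-\alpha)}e^{-nL_{\alpha,r}} . \tag{7}
$$

For $M=M_n$, the prefactor is $e^{o(n)}$.

For (a), take $r=0$. Every $u_m$ commutes with every $\sigma^{\otimes n}$, so the leakage on $\mathcal S(A)$ is zero. Since $L_{\alpha,0}=L_\alpha^{\downarrow\downarrow}$, letting $\alpha\to1$ in (1) proves achievability of $T(A:B)_\rho$.

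For (b), any $r$ is allowed, because the source $\rho_A$ produces the ciphertext $\rho_A^{\otimes N}$ for every message. Let $(\sigma_r,\tau_r)$ attain $L_{\alpha,r}$. Then $D_\alpha(\sigma_r\|\rho_A)\le L_\alpha^{\uparrow\downarrow}/r$, so $\sigma_r\to\rho_A$ as $r\to\infty$. Compactness and the continuity of $Q_\alpha$ imply $L_{\alpha,r}\to L_\alpha^{\uparrow\downarrow}$. Now let $\alpha\to1$.

*Proof of optimality.* We have $1-\ell/M_n\ge1/(\ell+1)$. Apply Lemma 13, and let first $n\to\infty$ and then $\beta\to1$. This bounds the limit superior by $D(\sigma\otimes\tau\|\rho_{AB})$ for every $\sigma\in\Sigma$ and every $\tau$, which proves (b).

For (a), the entries of $\mathcal E_m(\sigma^{\otimes n})-\mathcal E_{m'}(\sigma^{\otimes n})$ are polynomials on the real affine space of Hermitian operators $\sigma$ of unit trace. They vanish on a non-empty open subset, and hence everywhere. We may therefore replace $\Sigma$ by $\mathcal S(A)$, which gives the bound $T(A:B)_\rho$. ∎

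### 3. Proof of Theorem 3

*Proof of achievability.* Let $T_\Sigma$ denote the claimed exponent. We may assume $T_\Sigma>0$, and we fix $0<R<T_\Sigma$. Let $\Sigma_j$ be the set of states within distance $1/j$ of $\Sigma$ in trace norm. The compact sets

$$
\{(\sigma,\tau):\sigma\in\Sigma_j,\ D_{1-1/j}(\sigma\otimes\tau\|\rho_{AB})\le R\},\qquad j\ge2,
$$

decrease and have empty intersection. Fix $j$ for which the set is empty. By compactness, $D_{1-1/j}(\sigma\otimes\tau\|\rho_{AB})-R$ is then bounded below by a positive constant on $\Sigma_j\times\mathcal S(B)$.

Take $r=0$, and let $P$ be given by Lemma 9 with $\chi=\rho_{AB}$ and $\gamma=e^{-nR}$. Then $\operatorname{Tr}[P\zeta]$ is exponentially small, uniformly in $\sigma\in\Sigma_j$ and $\tau$.

Next consider the test on $A^n$ that measures every system with a fixed informationally complete POVM, and accepts if the linear inversion estimate is within distance $1/(2j)$ of $\Sigma$. Its acceptance operator $\Lambda$ is permutation invariant. Put $\Pi=\{\Lambda\ge1/2\}$, so that $\Pi\le2\Lambda$ and $1-\Pi\le2(1-\Lambda)$. By Hoeffding's inequality, there is $c>0$ such that, for large $n$,

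$$
\operatorname{Tr}[(1-\Pi)\sigma^{\otimes n}]\le e^{-cn}\quad(\sigma\in\Sigma),\qquad
\operatorname{Tr}[\Pi\sigma^{\otimes n}]\le e^{-cn}\quad(\sigma\notin\Sigma_j).
$$

For every $\zeta$, one of the two traces in (6) is thus exponentially small. Since $\delta=e^{-o(n)}$, Lemma 12 applies for large $n$ and gives error at most $e^{-nR}$.

It remains to bound the leakage. The operator $V_m-u_m\otimes|0\rangle$ vanishes on the range of $\Pi$ and has norm at most $2$. Apply it to a purification of $\sigma^{\otimes n}$ with $\sigma\in\Sigma$. It follows that $V_m\sigma^{\otimes n}V_m^\dagger$ is within trace distance $2e^{-cn/2}$ of $\sigma^{\otimes n}\otimes|0\rangle\langle0|$. The leakage is at most $4e^{-cn/2}$, which is eventually below $\lambda_n$.

*Proof of optimality.* For large $n$, the number $1-\ell/M_n-\lambda_n$ is bounded away from zero. Apply Lemma 13, let $n\to\infty$ and $\beta\to1$, and minimize over $\sigma\in\Sigma$ and $\tau$. ∎

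### 4. Proof of Proposition 4

*Proof of (a).* If the support contains no non-zero product vector, then $h<1$ by compactness. Take $r=0$, $\Pi=1$ and $P=P_\rho^{\otimes n}$. By (6), $\|\mathcal G(P)\|\le g^2h^n$. For $M=\lceil e^{nR}\rceil$ and $2R<-\log h$, this is eventually at most $\delta$. Lemma 12 then gives zero error.

If the support contains a pure product state $\sigma\otimes\tau$, then $D_2(\sigma\otimes\tau\|\rho_{AB})<\infty$, and Lemma 13 shows that the error is positive.

*Proof of (b).* No non-zero product vector is antisymmetric, so $T(A:B)_\rho=\infty$.

We have $\rho_{AB}=(1-\mathbb F)/6$, where $\mathbb F$ is the swap. The totally antisymmetric vector on three qutrits $ABE$ purifies this state, and its marginal $\rho_{AE}$ has the same form. The Werner–Holevo channels on a qutrit are

$$
\mathcal W_-(Y)=\tfrac12(\operatorname{Tr}[Y]1-Y^{\mathsf T}),\qquad \mathcal W_+(Y)=\tfrac14(\operatorname{Tr}[Y]1+Y^{\mathsf T}).
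$$

The map $\mathcal R=3\mathcal W_--2\mathcal W_+$ sends $Y$ to $\operatorname{Tr}[Y]1-2Y^{\mathsf T}$. Hence $(\mathrm{id}\otimes\mathcal R)(\rho_{AE})=\Phi$, the maximally entangled state, which purifies $\rho_A$.

Fix two messages. Let $V,V':A^n\to CC'$ be Stinespring isometries of their encoders, and put $\mathcal K(Y)=\operatorname{Tr}_C[VYV'^\dagger]$. By Uhlmann's theorem, the root fidelity of Bob's two states is

$$
f=\|(\mathcal K\otimes\mathrm{id})(\rho_{AE}^{\otimes n})\|_1 .
$$

Likewise, the root fidelity of the two ciphertexts is $\|(\mathcal K\otimes\mathrm{id})(\Phi^{\otimes n})\|_1$, which equals $1$ by secrecy.

The map $\mathcal R^{\otimes n}$ is a linear combination of channels whose coefficients have absolute sum $5^n$. Channels contract the trace norm, so $1\le5^nf$. By the Helstrom and Fuchs–van de Graaf bounds, the error probabilities of the two messages sum to at least $1-\sqrt{1-f^2}\ge f^2/2$. Averaging over all pairs proves the claim. ∎

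## Appendix B: Proofs for encoding by reordering

### 1. Proof of Proposition 6

Put $M=2k-1$ and $\theta=k-\frac34$. We first bound the exclusion error by counting directions that lie approximately in a majority of the spectral subspaces.

**Lemma 14 (Majority bound).** *Let $\varrho_1,\dots,\varrho_M$ be states with non-zero eigenvalues in $\mathcal T$, and put $H_t=\sum_m\{\varrho_m\ge t\}$. Then*

$$
\operatorname{err}(\varrho_1,\dots,\varrho_M)\le64M^2\sum_{t\in\mathcal T}t\,\operatorname{Tr}\{H_t\ge\theta\}.
$$

*Proof.* By semidefinite duality, the exclusion error is the supremum of $\operatorname{Tr}K$ over Hermitian $K$ with $K\le\varrho_m$ for all $m$ [18]. Fix such a $K$ with $\operatorname{Tr}K>0$. Write $K=K_+-K_-$ for its positive and negative parts, and put $\Pi_+=\{K>0\}$. We bound $\operatorname{Tr}K_+$.

For any projection $\Lambda$, the operator $J=2\Lambda-1$ is a Hermitian unitary, and

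$$
\begin{aligned}
4\operatorname{Tr}[\Lambda\varrho_m]&\ge4\operatorname{Tr}[\Pi_+\Lambda K\Lambda]\\
&=\operatorname{Tr}K_++2\operatorname{Tr}[JK_+]+\operatorname{Tr}[J\Pi_+JK]\\
&\ge\operatorname{Tr}K+2\operatorname{Tr}[JK_+].
\end{aligned}
$$

The last step uses $\operatorname{Tr}[J\Pi_+JK]\ge-\operatorname{Tr}K_-$. Since $\operatorname{Tr}K>0$, we obtain

$$
\operatorname{Tr}[\Lambda\varrho_m]+\operatorname{Tr}[(1-\Lambda)K_+]\ge\tfrac12\operatorname{Tr}K_+ . \tag{8}
$$

We choose $\Lambda$ by Li's Gram–Schmidt construction [19]. Write $K_+=\sum_i\kappa_i|v_i\rangle\langle v_i|$ with orthonormal $v_i$ and $0<\kappa_1\le\kappa_2\le\cdots$. Put $\eta=1/(8M)$ and $P_{m,i}=\{\varrho_m>\eta\kappa_i\}$. For fixed $m$, let $\Lambda$ project onto the span of the vectors $x_i=(1-P_{m,i})v_i$.

Orthonormalize the $x_i$ in order. The vector produced at step $i$, if any, lies in the range of $1-P_{m,i}$, because these ranges increase with $i$. Hence $\operatorname{Tr}[\Lambda\varrho_m]\le\eta\operatorname{Tr}K_+$. Moreover,

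$$
\langle v_i|1-\Lambda|v_i\rangle\le\|v_i-x_i\|^2=\langle v_i|P_{m,i}|v_i\rangle .
$$

Insert both estimates in (8) and sum over $m$. Since $M(\frac12-\eta)-\theta=\frac18$,

$$
\tfrac18\operatorname{Tr}K_+\le\sum_i\kappa_i\,\Big\langle v_i\Big|\sum_mP_{m,i}-\theta\Big|v_i\Big\rangle .
$$

If no element of $\mathcal T$ exceeds $\eta\kappa_i$, the $i$th term is negative. Otherwise, let $t$ be the smallest such element. Then $\sum_mP_{m,i}=H_t$ and $\kappa_i<8Mt$. As $H_t\le M$, the term is at most $8M^2t\,\langle v_i|\{H_t\ge\theta\}|v_i\rangle$. Summing over the orthonormal vectors $v_i$ proves the lemma. ∎

**Lemma 15 (Counting).** *Let $P_1,\dots,P_M$ be i.i.d. random projections with mean $\Theta$, and let $H=\sum_mP_m$. Then $\mathbb E\operatorname{Tr}\{H\ge\theta\}\le c_k'\operatorname{Tr}\Theta^k$, where $c'_k$ depends only on $k$.*

*Proof.* A *word* is a product $P_{m_1}\cdots P_{m_p}$. We first show that a word $w$ with exactly $j$ distinct indices satisfies

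$$
\mathbb E\operatorname{Tr}[\Theta^aww^\dagger]\le\operatorname{Tr}\Theta^{a+j}\qquad\text{for all integers }a\ge0, \tag{9}
$$

where $\Theta^0=1$. We use induction on the length, starting from the empty word. Write $w=xP_m$. If $m$ occurs in $x$, then (9) follows from $ww^\dagger\le xx^\dagger$. Otherwise $P_m$ is independent of $x$, and

$$
\begin{aligned}
\mathbb E\operatorname{Tr}[\Theta^aww^\dagger]&=\mathbb E\operatorname{Tr}[\Theta^ax\Theta x^\dagger]\\
&\le\frac a{a+1}\mathbb E\operatorname{Tr}[\Theta^{a+1}xx^\dagger]+\frac1{a+1}\mathbb E\operatorname{Tr}[\Theta^{a+1}x^\dagger x].
\end{aligned}
$$

Here we applied $s^at\le(as^{a+1}+t^{a+1})/(a+1)$ in an eigenbasis of $\Theta$. Both $x$ and $x^\dagger$ are shorter words with $j-1$ distinct indices, so (9) follows. Since $0\le\Theta\le1$, every word with at least $k$ distinct indices satisfies $\mathbb E\|w\|_2^2\le\operatorname{Tr}\Theta^k$.

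Now expand $H^p=X+Y$, where $X$ collects the words with fewer than $k$ distinct indices. Both $X$ and $Y$ are Hermitian. By inclusion–exclusion, the words whose index set is exactly $S$ sum to

$$
\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Big(\sum_{m\in S'}P_m\Big)^p .
$$

Thus $\|X\|\le3^M(k-1)^p$. Since $\theta>k-1$, we can choose $p=p(k)$ so that this is at most $\theta^p/2$.

The compression of $Y$ to the range of $\{H\ge\theta\}$ is then at least $\theta^p/2$. Therefore $\operatorname{Tr}\{H\ge\theta\}\le4\theta^{-2p}\|Y\|_2^2$. Finally, $Y$ is a sum of at most $M^p$ words, each with at least $k$ distinct indices, so $\mathbb E\|Y\|_2^2\le M^{2p}\operatorname{Tr}\Theta^k$. ∎

To prove Proposition 6, apply Lemma 15 to $P_m=\{\varrho_m\ge t\}$. The mean satisfies $\Theta\le t^{-1/k}\,\mathbb E\varrho_1^{1/k}$. Monotonicity of eigenvalues gives

$$
t\,\mathbb E\operatorname{Tr}\{H_t\ge\theta\}\le c'_k\operatorname{Tr}[(\mathbb E\varrho_1^{1/k})^k].
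$$

Lemma 14 now yields the claim with $c_k=64M^2c_k'$. ∎

### 2. Proof of Theorem 5

*Proof of achievability.* Let $\alpha=1-1/k$ and $r=0$. Obtain $\varrho_1,\dots,\varrho_{2k-1}$ from $\rho_{AB}^{\otimes n}$ by independent uniformly random permutations of $A^n$. They share a spectrum with at most $(n+1)^{d_Ad_B}$ distinct values, and $\mathbb E\varrho_1^{1/k}=\mathcal G((\rho_{AB}^{1-\alpha})^{\otimes n})$. By (5),

$$
\operatorname{Tr}[(\mathbb E\varrho_1^{1/k})^k]\le g^k\max_{\sigma,\tau}Q_\alpha(\sigma\otimes\tau\|\rho_{AB})^{nk}=g^ke^{-nL_\alpha^{\downarrow\downarrow}} .
$$

By Proposition 6, some choice of permutations has exclusion error at most $c_k(n+1)^{d_Ad_B}g^ke^{-nL_\alpha^{\downarrow\downarrow}}$. This proves the first claim.

If $M_n\ge2k-1$, use these permutations for the first $2k-1$ messages and never exclude any other message. The same bound then holds. Letting $k\to\infty$ and using (1) proves achievability of $T(A:B)_\rho$.

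*Proof of optimality.* Lemma 13 with $\Sigma=\mathcal S(A)$, $\ell=M_n-1$ and $\lambda=0$ gives

$$
\varepsilon^{\mathrm{perm}}(n,M_n)\ge M_n^{-\beta/(\beta-1)}e^{-nL_\beta^{\downarrow\downarrow}} .
$$

Let $n\to\infty$, and then $\beta\to1$. ∎

## Appendix C: Proof of Theorem 7

*Proof of (3).* Fix $\Psi$ and put $\rho_{A'B}=(\mathrm{id}\otimes\mathcal N)(\Psi)$. Permuting the systems $A$ of $|\Psi\rangle^{\otimes n}$ has the same effect as applying the inverse permutation to the systems $A'$. In a product basis, the inverse of a permutation operator is its transpose. Hence

$$
K_{A^n}|\Psi\rangle^{\otimes n}=K^{\mathsf T}_{A'^n}|\Psi\rangle^{\otimes n}\qquad\text{for all }K\in\mathfrak A . \tag{10}
$$

A transparent channel is unital. The fixed points of a unital channel commute with its Kraus operators [20, Theorem 4.25]. By Schur–Weyl duality, the Kraus operators $K_i$ of a transparent channel therefore lie in $\mathfrak A$. The operators $K_i^{\mathsf T}$ also lie in $\mathfrak A$ and define a unital channel, which is again transparent.

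By (10), transparent codes for $\mathcal N$ give Bob exactly the same states as transparent pads for the key $\rho_{A'B}$. Such pads have zero leakage on $\mathcal S(A')$. They include the pads constructed for Theorem 2(a), and permutations correspond to permutations. Theorems 2(a) and 5 thus give the exponent $T(A':B)_\rho$ in both cases. Now take the supremum over $\Psi$.

*Proof of achievability in (4).* Let the parties share $\Psi^{\otimes N}$ with $N=(r+1)n$. Take the unitaries $u_m$ constructed for Theorem 2(b) with the key $\rho_{A'B}$. Alice applies $u_m^{\mathsf T}$, sends one system of each block through $\mathcal N$, and discards the others. By (10), Bob holds

$$
u_m(\rho_{A'B}\otimes\rho_{A'}^{\otimes r})^{\otimes n}u_m^\dagger ,
$$

so the bound (7) applies. Optimizing over $r$, $\alpha$ and $\Psi$ gives $U(\mathcal N)$. The same construction for $\lfloor n/j\rfloor$ uses of $\mathcal N^{\otimes j}$ gives $\frac1jU(\mathcal N^{\otimes j})$ for every $j$.

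*Proof of optimality in (4).* Consider a code with error $\varepsilon$. Let $X$ hold the uniformly random message, and let $B'$ be Bob's half of the shared state. Alice's encoding does not affect $B'$, so the marginal $\xi_{XB'}$ of the final state $\xi_{XB'B^n}$ is a product state.

The test $\sum_m|m\rangle\langle m|_X\otimes F_m$ accepts $\xi_{XB'B^n}$ with probability $\varepsilon$. It accepts every $\xi_{XB'}\otimes\tau_{B^n}$ with probability at least $1-\ell/M_n$. Data processing gives

$$
(1-\ell/M_n)\log(1/\varepsilon)-\log2\le U(XB':B^n)_\xi\le U(\mathcal N^{\otimes n})\le nU^\infty(\mathcal N).
$$

The middle inequality holds because $XB'$ can be obtained by a channel from a system that purifies the channel input, and $U$ is monotone under local channels [3, Lemma 2]. Divide by $n$ and use $M_n\to\infty$. ∎
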